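\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\PP}{\mathcal{P}}

\title{Correlated Stochastic Knapsack with a Submodular Objective:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang, Khuller, Choudhary, Mitra and Mahadik [ESA 2022] give a pseudo-polynomial time $(1-1/\sqrt e)/2\simeq 0.1967$ approximation for correlated stochastic knapsack with a monotone lattice-submodular objective and a partition matroid constraint. We give a short, self-contained proof of their theorem. Our policy makes its decisions forward in time, while our analysis adds up marginal values backward in time. Each decision is then independent of the value credited to it. This removes the need for monotone contention resolution, the FKG inequality and phantom items. The same proof gives the ratio $(1-1/e)/3-\epsilon\simeq 0.2107$, and does not require rewards to increase with size.
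\end{abstract}

\section{Introduction}

In a stochastic knapsack problem, the size of an item becomes known only after it has been packed. Fukunaga et al.~\cite{FKFK} introduced a version in which the size also determines a reward, and rewards are combined by a submodular function. Yang et al.~\cite{YKCMM} improved their ratio, added a partition matroid, and allowed policies to risk an overflow. Both analyses depend on a correlation inequality, which relates the event that an item survives rounding to its marginal value. We show that the two can instead be made independent.

\subsection{Formal Problem Statement}

Write $[m]=\{0,1,\dots,m\}$. Items $1,\dots,n$ have independent non-negative integer sizes $S_i$ with known distributions, and item $i$ has reward $R_i(S_i)\in[M]$. The items are partitioned into \emph{parts}. A policy includes items one at a time, irrevocably, and at most one from each part. It sees each size upon inclusion, and may be adaptive and randomized. If the total size exceeds the budget $B$, the process ends and the last item earns nothing.

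The \emph{value} of a policy is $\E f(r)$, where $r(i)$ is the reward earned from item $i$, or $0$ if there is none. The function $f:[M]^n\to\mathbb{R}_{\ge0}$ is monotone and lattice-submodular (see Section~\ref{sec:prelim}), and is given by a value oracle. Let $\OPT$ be the largest value of any policy. The size-capped copies of an item used in~\cite{YKCMM} are items sharing a part, so they need no separate treatment.

\subsection{Our Contributions}

\begin{theorem}\label{thm:main}
For every $\epsilon\in(0,1)$ there is a randomized policy, running in time polynomial in the input length, $B$ and $1/\epsilon$, whose value is at least
\[
\frac{(1-\epsilon)^2\,(1-e^{\epsilon-1})}{3+9\epsilon}\cdot\OPT .
\]
\end{theorem}

At $\epsilon=0.01$ the factor exceeds $0.199>(1-1/\sqrt e)/2$, which gives the main theorem of~\cite{YKCMM}. As $\epsilon\to0$ it tends to $(1-1/e)/3$. The only outside results used are polynomial-time linear programming and Hoeffding's inequality. As in~\cite{YKCMM}, the main text assumes that expectations can be evaluated exactly. Appendix~\ref{app} replaces them by sample averages.

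\subsection{Eliminating an Assumption in Previous Work}

Both~\cite{FKFK} and~\cite{YKCMM} assume that each $R_i$ is non-decreasing. A larger reward then blocks more of the knapsack, which their rounding needs in order to be monotone. Our rounding need not be monotone, so Theorem~\ref{thm:main} holds for arbitrary $R_i$.

\subsection{Our Techniques}

The proof in~\cite{YKCMM} models items as Markovian bandits and passes from an exponential program to a polynomial one. It imports two theorems from~\cite{FKFK}: a guarantee for stochastic continuous greedy, and an FKG-based guarantee for monotone contention resolution on a lattice. It then adds phantom items to the rounding, bounds the probability of dropping an item, and separately proves monotonicity.

We keep the division into a continuous phase and a rounding phase. The first uses two families of linear constraints and a direct greedy argument. The main simplification is in the second. A submodular function can be written as a sum of marginals in any order, so we credit each candidate item with its marginal over the \emph{later} candidates. Whether the policy considers that candidate depends only on the \emph{earlier} ones. The expectation of the product therefore factors (Lemma~\ref{lem:reverse}), and all that remains is one union bound.

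\section{Other Related Works}

\textbf{Stochastic Knapsack Problem.}
For linear objectives with correlated rewards, Gupta et al.~\cite{GKMR} obtained the ratio $1/8$ from a time-indexed LP, and Ma~\cite{Ma} obtained $1/2-\epsilon$. Our polytope is Ma's, with the partition constraints of~\cite{YKCMM} added and the state variables eliminated. The idea of dividing by the probability that an item is available, and of estimating this probability by simulation, is also taken from~\cite{Ma}; see also Alaei~\cite{Alaei}. Our union bound follows the $1/3$ online contention resolution scheme for matchings of Ezra et al.~\cite{EFGT}.

\medskip\noindent
\textbf{Submodular Maximization.}
Section~\ref{sec:cont} is a discrete form of the continuous greedy algorithm of Calinescu et al.~\cite{CCPV}, with the comparison to adaptive policies due to Asadpour and Nazerzadeh~\cite{AN}. Chekuri et al.~\cite{CVZ} analyze monotone contention resolution schemes by a telescoping sum followed by FKG. Feldman et al.~\cite{FSZ} treat greedy online schemes by reducing to that analysis. Fukunaga et al.~\cite{FKFK} extend it to lattices and obtain the ratio $(1-e^{-1/4})/2$, and Tang~\cite{Tang} adds further constraints to their model. We have not found Lemma~\ref{lem:reverse} in this literature, although it is elementary enough to have been noticed elsewhere.

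\section{Preliminary}\label{sec:prelim}

The symbols $\le$, $\vee$ and $\wedge$ denote coordinatewise comparison, maximum and minimum. An empty maximum is the zero vector. The assumptions on $f$ are that $f(u)\le f(v)$ for $u\le v$, and that $f(u)+f(v)\ge f(u\vee v)+f(u\wedge v)$ for all $u,v$. Put $f(y\mid z)=f(z\vee y)-f(z)$. Then
\begin{equation}\label{eq:dr}
0\le f(y\mid z')\le f(y\mid z)\qquad\text{whenever } z\le z'.
\end{equation}
For the second inequality, take $u=z\vee y$ and $v=z'$, and note that $u\wedge v\ge z$.

We refer to the total size included so far as \emph{time}. For $t\in[B]$, let $X_{i,t}$ be the reward vector earned by including item $i$ at time $t$. Its $i$-th coordinate is $R_i(S_i)$ if $t+S_i\le B$ and $0$ otherwise, and its other coordinates are $0$. For a fixed vector $z$, let $\Delta(z)$ be the vector of expected marginals
\[
\Delta_{i,t}(z)=\E f(X_{i,t}\mid z).
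\]

\section{Continuous Optimization Phase}\label{sec:cont}

\subsection{Target Function}

We build a list of \emph{proposals}. Proposal $j$ consists of an item $i_j$, a time $t_j\in[B]$ and a probability $p_j$. It is \emph{active} with probability $p_j$, and it has its own size $\sigma_j$, distributed as $S_{i_j}$. All these coins and sizes are independent, even for proposals of the same item.

The \emph{outcome} $Y_j$ is $X_{i_j,t_j}$ evaluated at size $\sigma_j$ if $j$ is active, and $0$ otherwise. The target function of the list is
\[
F=\E f(Z),\qquad\text{where } Z=\textstyle\bigvee_j Y_j .
\]
The \emph{load} of the list is the vector $x$ in which $x_{i,t}$ is the sum of $p_j$ over the proposals of item $i$ at time $t$.

\subsection{Stochastic Knapsack Constraints}

Let $\PP$ be the polytope of vectors $x\ge0$ satisfying
\begin{align}
\sum_{i\in Q}\ \sum_{t\in[B]}x_{i,t}&\le1 &&\text{for every part } Q,\label{eq:part}\\
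\sum_{i}\ \sum_{t\le\tau}x_{i,t}\Pr[t+S_i>\tau]&\le1 &&\text{for every }\tau\in[B].\label{eq:time}
\end{align}
By~\eqref{eq:part}, the coordinates of any point of $\PP$ sum to at most $n$.

\begin{lemma}\label{lem:lp}
There is $x^*\in\PP$ such that $\OPT\le f(z)+x^*\cdot\Delta(z)$ for every $z\in[M]^n$.
\end{lemma}

\begin{proof}
Let $I_{i,t}$ indicate that an optimal policy includes item $i$ at time $t$, and put $x^*_{i,t}=\E I_{i,t}$. This decision is made before $S_i$ is seen, so $I_{i,t}$ is independent of $S_i$. In every run, each part is used at most once, and $\tau$ lies in at most one of the intervals $[t,t+S_i)$ with $I_{i,t}=1$. Taking expectations gives \eqref{eq:part} and~\eqref{eq:time}.

The policy earns $r=\bigvee_{i,t}I_{i,t}X_{i,t}$. Joining these vectors to $z$ one at a time and using~\eqref{eq:dr}, we get
\[
f(r)\le f(z\vee r)\le f(z)+\sum_{i,t}I_{i,t}\,f(X_{i,t}\mid z).
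\]
Take expectations, using the same independence.
\end{proof}

\subsection{Solving the Continuous Optimization Problem}

\begin{algo}\label{alg:greedy}
Start with the empty list, and repeat the following $N=\lceil n/\epsilon\rceil$ times.
\begin{enumerate}
\item Compute $w=\E\Delta(Z)$ for the current list, and find $y\in\PP$ maximizing $w\cdot y$.
\item For every pair $(i,t)$, append a proposal of item $i$ at time $t$ with probability $y_{i,t}/N$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:greedy}
The final list has load in $\PP$ and satisfies $F\ge(1-e^{\epsilon-1})\,\OPT$.
\end{theorem}

\begin{proof}
The load is an average of $N$ points of $\PP$. Consider one round, which changes $F$ to $F'$. The new probabilities sum to at most $n/N\le\epsilon$. So with probability at least $(1-\epsilon)y_{i,t}/N$, the new proposal for $(i,t)$ is active and no other new proposal is. Given this event, $f(Z)$ increases by $w_{i,t}$ in expectation. These events are disjoint, and $f(Z)$ never decreases. Hence
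\begin{equation}\label{eq:step}
F'-F\ \ge\ \frac{1-\epsilon}{N}\,w\cdot y\ \ge\ \frac{1-\epsilon}{N}\,w\cdot x^*\ \ge\ \frac{1-\epsilon}{N}\,(\OPT-F),
\end{equation}
where the last step is Lemma~\ref{lem:lp} averaged over $z=Z$. After $N$ rounds,
$\OPT-F\le(1-\frac{1-\epsilon}{N})^N\,\OPT\le e^{\epsilon-1}\,\OPT$.
\end{proof}

\section{Rounding Phase}

\subsection{Adding Marginals in Reverse Order}

The following lemma takes the place of the contention resolution framework.

\begin{lemma}\label{lem:reverse}
Let $Y_1,\dots,Y_L\in[M]^n$ and $O_1,\dots,O_L\in\{0,1\}$ be random, and let $c\in[0,1]$. Suppose that each $O_j$ is independent of $(Y_j,\dots,Y_L)$ and has $\E O_j\ge c$. Then
$\E f(\bigvee_jO_jY_j)\ge c\;\E f(\bigvee_jY_j)$.
\end{lemma}

\begin{proof}
Let $D_j=f(Y_j\mid\bigvee_{l>j}Y_l)\ge0$, so that $f(\bigvee_jY_j)=f(0)+\sum_jD_j$. Telescoping in the same order and using~\eqref{eq:dr}, we have
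\[
f\Big(\bigvee_jO_jY_j\Big)=f(0)+\sum_jO_j\,f\Big(Y_j\Bigm|\bigvee_{l>j}O_lY_l\Big)\ \ge\ f(0)+\sum_jO_jD_j .
\]
Since $O_j$ is independent of $D_j$, we have $\E[O_jD_j]\ge c\,\E D_j$. Also $f(0)\ge cf(0)$.
\end{proof}

\subsection{Rounding Algorithm}

Number the proposals so that $t_1\le\dots\le t_L$. The policy scans them in this order. When it reaches proposal $j$, call $j$ \emph{available} if the part of $i_j$ is unused and the total size included so far is at most $t_j$. In particular, nothing is available after an overflow. Let $a_j$ be the unconditional probability that $j$ is available. This number is determined by the rules for steps $1,\dots,j-1$.

\begin{algo}\label{alg:round}
For $j=1,\dots,L$:
\begin{enumerate}
\item If $j$ is available, \emph{open} it with probability $1/(3a_j)$, using a fresh coin.
\item If $j$ is opened and active, include item $i_j$.
\end{enumerate}
\end{algo}

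\begin{theorem}\label{thm:round}
If the load of the list is in $\PP$, then Algorithm~\ref{alg:round} is a well-defined policy of value at least $F/3$.
\end{theorem}

In the analysis, an item included through proposal $j$ takes the size $\sigma_j$. This gives the correct distribution, because no item is included twice and $\sigma_j$ plays no role before that inclusion. Let $O_j$ indicate that $j$ is opened. It is determined by the coins and sizes of earlier proposals and by the opening coin of $j$. Therefore
\begin{equation}\label{eq:indep}
O_j\text{ is independent of the activity coins and sizes of proposals } j,\dots,L.
\end{equation}

\begin{lemma}\label{lem:avail}
If the load is in $\PP$ and $\E O_h\le1/3$ for all $h<j$, then $a_j\ge1/3$.
\end{lemma}

\begin{proof}
Just after an inclusion through proposal $h$, the total size is at most $t_h+\sigma_h$. So if $j$ is unavailable, then some $h<j$ is opened and active, and either $i_h$ lies in the part $Q$ of $i_j$, or $t_h+\sigma_h>t_j$. By~\eqref{eq:indep} and the union bound,
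\[
1-a_j\ \le\ \frac13\sum_{h<j:\ i_h\in Q}p_h\ +\ \frac13\sum_{h<j}p_h\Pr[t_h+\sigma_h>t_j].
\]
The first sum is at most $1$ by~\eqref{eq:part}. The second is at most $1$ by~\eqref{eq:time} with $\tau=t_j$, since $t_h\le t_j$.\footnote{Lemma~10 in the arXiv version of~\cite{YKCMM} charges both kinds of conflict to the time constraint. We could not verify its Case~1, which treats a variable $x_{\emptyset_j,t}$ as the probability that item $j$ has finished, although the program there does not impose this. Charging the two kinds separately avoids that step.}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
By induction on $j$, Lemma~\ref{lem:avail} gives $a_j\ge1/3$, so $1/(3a_j)$ is a probability and $\E O_j=1/3$. The policy uses each part at most once. An item included through $j$ starts no later than $t_j$, so it fits whenever $t_j+\sigma_j\le B$. The earned reward vector is thus at least $\bigvee_jO_jY_j$. By~\eqref{eq:indep}, Lemma~\ref{lem:reverse} applies with $c=1/3$.
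\end{proof}

Theorems~\ref{thm:greedy} and~\ref{thm:round} give a policy of value at least $(1-e^{\epsilon-1})\,\OPT/3$. The remaining factors in Theorem~\ref{thm:main} pay for estimating $w$ and $a_j$, as shown in Appendix~\ref{app}.

\section{Conclusion}

Once marginals are added in the order opposite to the decisions, the rounding for a submodular objective can be analyzed like the rounding for a linear one. This proves the theorem of Yang et al.\ with a slightly better ratio and one assumption fewer. We do not know whether Ma's ratio of $1/2-\epsilon$ for linear objectives can be reached for submodular ones.

\appendix
\section{Missing Proofs}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The two algorithms use $L=Nn(B+1)$ numbers $w_{i,t}$ over all rounds, and $L$ numbers $a_j$. Put $\delta=\epsilon/(2n)$. Before any real item is included, we estimate each of these numbers in turn by averaging $m=\lceil\ln(4L/\epsilon)/(2\delta^2)\rceil$ fresh samples.

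A sample for $w_{i,t}$ is $\Delta_{i,t}(Z)$ for a simulated $Z$, and takes at most $B+2$ oracle calls. It lies in $[0,\OPT]$, because $\Delta_{i,t}(Z)\le\Delta_{i,t}(0)\le\E f(X_{i,0})$, which is the value of including item $i$ alone.

A sample for $a_j$ is the indicator that $j$ is available after a simulation of steps $1,\dots,j-1$. Both the simulation and $a_j$ itself refer to the opening probabilities already fixed. Let $\hat a_j$ be the sample average plus $\delta$, and fix the opening probability of $j$ to be $\min\{1,1/(3\hat a_j)\}$.

The resulting policy is always feasible, and the running time is polynomial. Call an average \emph{bad} if its error exceeds $\delta\,\OPT$ for $w_{i,t}$, or $\delta$ for $a_j$. By Hoeffding's inequality, each average is bad with probability at most $2e^{-2m\delta^2}\le\epsilon/(2L)$, given all earlier samples. So with probability at least $1-\epsilon$ none is bad. Fix samples for which this holds.

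\emph{Continuous phase.} The estimated objective differs from the true one by at most $n\delta\,\OPT$ at every point of $\PP$. The chosen $y$ therefore satisfies
\[
w\cdot y\ \ge\ w\cdot x^*-\epsilon\,\OPT\ \ge\ (1-\epsilon)\OPT-F .
\]
Thus the recurrence from~\eqref{eq:step} holds with $(1-\epsilon)\OPT$ in place of $\OPT$, and the final list has $F\ge(1-\epsilon)(1-e^{\epsilon-1})\,\OPT$.

\emph{Rounding phase.} We have $a_j\le\hat a_j\le a_j+\epsilon$ for all $j$. Hence every $\E O_j$ is at most $1/3$, and Lemma~\ref{lem:avail} gives $\hat a_j\ge a_j\ge1/3$. It follows that
\[
\E O_j=\frac{a_j}{3\hat a_j}\ \ge\ \frac{a_j}{3(a_j+\epsilon)}\ \ge\ \frac1{3+9\epsilon}.
\]
As in the proof of Theorem~\ref{thm:round}, Lemma~\ref{lem:reverse} shows that the value is at least $F/(3+9\epsilon)$. Since $f\ge0$, the event that some average is bad costs at most a further factor $1-\epsilon$.
\end{proof}

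\end{document}
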